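# Admissibility of refinements of the Smirnov two-sample test is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a given refinement of the Smirnov two-sample test is admissible among rank tests. This holds for stochastically ordered and for unrestricted alternatives, with equal sample sizes, near any prescribed significance level. We also prove that no algorithm decides whether one refinement is at least as powerful as another against all alternatives with monotone likelihood ratio, even if both critical regions are closed under dominance.

## 1. Introduction

Suppose that two independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ have continuous distribution functions $F$ and $G$. The Smirnov test rejects $H_0:F=G$ when
$$D^+_{mn}=\sup_t\,(F_m(t)-G_n(t))$$
is large. A refinement of this test breaks the ties among the rank orders that give the critical value. Narayana (1979) studied refinements in order to gain power, and Di Bucchianico and Loeb (1995) determined when his dominance refinements exist. Behind both works lies the question of which refinements are good tests.

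Savage (1956) showed that dominance of lattice paths orders their probabilities when the likelihood ratio is monotone. This gives a necessary condition for admissibility (see Switzer (1964)). Finer comparisons were sought by Savage, Sobel and Woodworth (1966). For Lehmann alternatives $G=F^k$, power is a rational function of $k$, and in multinomial models it is a polynomial (see McCormack (2025)). In those settings Tarski's algorithm settles both admissibility and power comparisons. We show that for nonparametric alternatives no such criterion exists.

We use the theorem of Matiyasevich (1970) that no algorithm decides whether an integer polynomial has an integer zero. The idea of encoding this problem in inequalities between densities is due to Hatami and Norine (2011), who treated graphs. It was extended to weighted graphs by Blekherman, Raymond and Wei (2022) and to tournaments by Chen, Lin, Ma and Wei (2024). Seki (2012) proved undecidability for inequalities between subword counts of finite words over nine letters. Up to normalization, rank order probabilities are the binary pattern densities of Kenyon (2026).

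Our first lemma is an encoding of this kind, but it does not suffice. A critical region has no numerical coefficients, and it prescribes only the *signs* of a possible improvement. The main step, Lemma 3, makes these signs carry the whole equation. We know of no earlier undecidability theorem for the admissibility of tests.

## 2. Refinements and admissibility

Reading the pooled sample from left to right gives a word in the letters $x$ and $y$, which encodes the Gnedenko path. A word with $p$ letters $x$ and $q$ letters $y$ has **type** $(p,q)$ and **height** $p-q$. Its **peak** is the greatest height of a prefix. It is a **ballot word** if all its suffixes have nonnegative height, and a **descent** if all its nonempty prefixes have negative height.

For $m=n$, the peak equals $nD^+_{nn}$. A **refinement at height $\rho$** is a critical region $C$ with
$$\{\text{peak}>\rho\}\subseteq C\subseteq\{\text{peak}\ge\rho\}.$$
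Under $H_0$ all words are equally likely, and $\mathbf P(\text{peak}\ge\rho)=\binom{2n}{n-\rho}/\binom{2n}{n}$ by reflection. Hence the levels of all refinements at height $\rho$ tend to $\alpha$ if
$$\rho\to\infty,\qquad n\sim\rho^2/\log(1/\alpha).\tag{1}$$

A **rank test** assigns a rejection probability to each word. It is **admissible** against a class of alternatives if no rank test of at most the same level has at least the same power throughout the class, with some inequality strict. An alternative $F\ne G$ is **stochastically ordered** if $F\ge G$.

A word $w$ **dominates** a word $w'$ of the same type if no prefix of $w$ is higher than the equally long prefix of $w'$. A region is **closed under dominance** if it contains every word dominated by one of its members. An **antichain** is a set in which no word dominates another.

A **pair** $\gamma=(\mu_x,\mu_y)$ consists of two finite atomless measures on the line. It is **MLR** if they have densities $f,g$, with respect to their sum, such that $f(s)g(t)\ge f(t)g(s)$ for $s<t$. It is **regular** if both measures live on one bounded interval and have Lebesgue densities there that are bounded and bounded away from zero. Put
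$$w(\gamma)=\int_{t_1<\dots<t_N}d\mu_{w_1}(t_1)\cdots d\mu_{w_N}(t_N).$$
A word of type $(p,q)$ has probability $p!\,q!\,w(F,G)$. We also write $\hat w=(p+q)!\,w(F,G)$, which equals $1$ under $H_0$.

A **form** is a linear combination of words of one type. Evaluation and concatenation extend linearly to forms. We write $h\succeq0$ if $h(\gamma)\ge0$ for all pairs, and $h\succeq_M0$ if this holds for all MLR pairs.

Let $\gamma\gamma'$ be the pair obtained by placing $\gamma'$ to the right of $\gamma$. The identity of Chen (1954) states that
$$w(\gamma\gamma')=\sum_{w=uv}u(\gamma)\,v(\gamma').\tag{2}$$
We write $\sigma$ for the pair in which both measures are uniform on a unit interval, so that $w(\sigma)=1/|w|!$.

We shall often use the following **block principle**. Suppose that the words of a form $h$ arise by filling slots of prescribed types in one template, with fixed letters between the slots. Once the positions of the fixed letters are given, the integral factors over disjoint intervals. Thus $h\succeq0$ if we always get a nonnegative number by evaluating each slot on an arbitrary pair of its own and multiplying. The same holds for $\succeq_M$, since restrictions of MLR pairs are MLR. By homogeneity, it suffices to use probability pairs in the slots.

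For a probability pair, let $\Delta^2=\int(F-G)^2dF$. Every word of type $(p,q)$ satisfies
$$|\hat w-1|\le \tbinom{p+q}{p}\,pq\,\Delta.\tag{3}$$
Indeed, couple $Y_i=G^{-1}(U_i)$ with $F^{-1}(U_i)$, where $U_i$ is uniform. Each of the $pq$ comparisons between the two samples changes with probability $\int|F-G|\,dF\le\Delta$.

Two small examples supply the parts for our construction.

* **(Type $(2,2)$.)** Put
$$a=\tfrac12(xxyy+yyxx),\quad c=\tfrac12(xyxy+yxyx),\quad t_+=xyyx,\quad t_-=yxxy.$$
Lehmann (1951) showed that $\mathbf P(xxyy\text{ or }yyxx)=\frac13+2\Delta^2$. Let $\theta=\int(F-G)\,dF$, so that $\theta^2\le\Delta^2$. Computing the mean of $\operatorname{sgn}(Y_1-X_1)\operatorname{sgn}(Y_2-X_2)$ in two ways gives $4\theta^2=\mathbf P(xxyy\text{ or }yyxx)-\mathbf P(t_+\text{ or }t_-)$. Therefore
$$\hat a=1+6\Delta^2,\qquad \hat c=1-12(\Delta^2-\theta^2),\qquad \hat t_++\hat t_-=2+12\Delta^2-24\theta^2.\tag{4}$$
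In particular $a\succeq c$. Code the $i$th letter of a word by $z_i=1$ for $x$ and $z_i=-1$ for $y$. The linear statistic $\tau=(z_1-z_2-z_3+z_4)/4$ equals $\pm1$ on $t_\pm$ and vanishes on the four words of $a$ and $c$.

* **(Type $(4,2)$.)** We have
$$3\,xax\succeq2\,xt_+x.\tag{5}$$
To see this, fix the positions of the two letters $y$. Let $r$ and $s$ be the $\mu_x$-masses before the first and after the second. The two integrands are $(r^3s+rs^3)/4$ and $r^2s^2/2$. Let $\gamma_*$ consist of unit masses of $x$, $y$, $x$ on three consecutive intervals. On $\gamma_*$, equality holds in (5), the two words of $xax$ have equal positive values, and both words of $xcx$ vanish.

## 3. Main Results

Throughout, $Q$ is an integer polynomial in $s$ variables, and a zero of $Q$ means an integer zero. The first lemma turns $Q$ into a form, using the sine components of the Cramér–von Mises statistic (Durbin and Knott (1972)).

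**Lemma 1.** *From $Q$ one can compute a nonzero integer combination $h$ of ballot words of one type $(p,q)$, with $q\ge4$ and coefficient sum zero, such that:*

**1.** *If $Q$ has no zero, then $h\succeq0$.*

**2.** *If $Q$ has a zero, then $h(\gamma_0)<0$ for some regular MLR pair $\gamma_0$.*

*Proof:* Let $r=s+3$ and
$$Q^*(k_1,\dots,k_r)=Q(k_4-2k_3,\ k_5-3k_3,\ \dots,\ k_r-(s+1)k_3).$$
The product of $Q^*$ over all permutations and sign changes of its arguments equals $R(k_1^2,\dots,k_r^2)$ for a symmetric integer polynomial $R$. Let $e$ bound its degree, and define the polynomial
$$\Pi(u_0,\dots,u_r)=u_0(u_1\cdots u_r)^{2e+1}\prod_{1\le i<j\le r}(u_i-u_j)^2\cdot\Big[R\Big(\frac{u_0}{u_1},\dots,\frac{u_0}{u_r}\Big)^2+1-10u_0\Big].$$
Put $\omega_k=(k\pi)^{-2}$. Then $-1<1-10\omega_1<0$, while $1-10\omega_k>0$ for $k\ge2$. At $(\omega_{k_0},\dots,\omega_{k_r})$, the bracket is therefore negative if $k_0=1$ and $R(k_1^2,\dots,k_r^2)=0$, and positive otherwise.

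Given $(F,G)$, define on $[0,1]$
$$g=G\circ F^{-1},\quad \kappa(g)=12\int_0^1(t-\tfrac12)g\,dt,\quad \delta=g-\kappa(g)t,\quad b_k=\sqrt2\int_0^1\delta\sin k\pi t\,dt,$$
and let
$$\Psi=\sum_{k_0,\dots,k_r\ge1}\Pi(\omega_{k_0},\dots,\omega_{k_r})\,b_{k_0}^2\cdots b_{k_r}^2 .$$

We first express $\Psi$ as a form. Since $u_0\cdots u_r$ divides $\Pi$, it is a homogeneous polynomial of degree $r+1$ in the sums $\sum_k\omega_k^jb_k^2$ with $j\ge1$. Such a sum is the quadratic form in $\delta$ given by the $j$th iterate of the kernel $\min(t,t')-tt'$. On $t\le t'$ this iterate is a computable rational polynomial. Hence each sum is a rational combination of integrals
$$\iint_{t<t'}t^i(t')^l g(t)g(t')\,dt\,dt'.$$
This integral is the probability that $X_1<X_2$, $Y_1<X_1$ and $Y_2<X_2$, that $i$ further $X$'s lie below $X_1$, and that $l$ further $X$'s lie below $X_2$.

Use disjoint observations for different factors, and add unused $X$'s as needed. Then $\Psi$ is a rational combination of probabilities of events involving $p$ observations $X$ and $q=2r+2$ observations $Y$. Given the word, each event has a computable rational probability, because the labels within each sample are uniformly permuted. On each event every $Y$ lies below an $X$ of its own, so only ballot words occur. Clearing denominators gives $h$. Its coefficient sum is zero because $\delta=0$ under $H_0$.

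**1.** If $Q$ has no zero, all terms of $\Psi$ are nonnegative. Moreover $\Psi>0$ when at least $r$ of the $b_k$ are nonzero, as for $G=F^2$. So $h\ne0$.

**2.** Let $Q(\zeta_1,\dots,\zeta_s)=0$. For a large even $K$, the numbers
$$(k_1,\dots,k_r)=(1,\,2,\,K,\,\zeta_1+2K,\,\dots,\,\zeta_s+(s+1)K)$$
are distinct and positive, and $R(k_1^2,\dots,k_r^2)=0$. Now $\kappa(\sin k\pi t)$ is $0$ for odd $k$ and $-12/(k\pi)$ for even $k$. So there is $b>0$ such that, for every $\eta$, the functional $\kappa$ vanishes on
$$\delta_0=\sin\pi t+\eta\Big(\sum_{i\ge3}\sin k_i\pi t-b\sin2\pi t\Big).$$
For small $\eta>0$ this function is concave, because $|\sin k\pi t|\le k\sin\pi t$.

Take $F(t)=t$ and $G(t)=t-\varepsilon\delta_0(t)$ with $\varepsilon>0$ small. This is a regular MLR pair with $\delta=-\varepsilon\delta_0$. In the last $r$ indices of $\Psi$, only permutations of our tuple contribute. Thus
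$$\Psi=r!\,b_{k_1}^2\cdots b_{k_r}^2\sum_{i=1}^r b_{k_i}^2\,\Pi(\omega_{k_i},\omega_{k_1},\dots,\omega_{k_r}).$$
The term $i=1$ is negative, and it outweighs the others for small $\eta$. $\Box$

The next lemma places a given pair at a prescribed critical value of the Smirnov statistic.

**Lemma 2.** *Let $\gamma$ be regular, let $q<p\le n$, and put $\rho=p-q$. For words $w$ of type $(n,n)$, define*
$$\gamma^\lambda=(\lambda^{2n+1}\mu_x,\ \lambda^{-2n}\mu_y)\,\sigma,\qquad \Lambda_\gamma(w)=\lambda^{-(2n\rho+p)}\,w(\gamma^\lambda).$$
*As $\lambda\to\infty$, the following hold.*

**1.** *If $u$ is a ballot word of type $(p,q)$ and $v$ is a descent, then $\Lambda_\gamma(uv)\to u(\gamma)/|v|!$.*

**2.** *$\Lambda_\gamma(w)\to\infty$ if the peak of $w$ exceeds $\rho$, and $\Lambda_\gamma(w)\to0$ if it is less than $\rho$.*

**3.** *After normalization, $\gamma^\lambda$ is eventually stochastically ordered. It is eventually MLR if $\gamma$ is MLR.*

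*Proof:* **1, 2.** In (2), a prefix of height $j$ with $i$ letters $x$ contributes a positive multiple of $\lambda^{2nj+i}$. Since $0\le i\le n$, the last prefix of greatest height gives the unique largest exponent. In part 1 this prefix is $u$.

**3.** After normalization, $dG/dF$ tends uniformly to zero on the first interval. On the second interval it is a constant tending to infinity. Both claims follow. $\Box$

We now come to the main step. It produces a form for which the signs of the coefficients alone decide the question.

**Lemma 3.** *From $Q$ one can compute a rational form $E$ with coefficient sum zero such that:*

**1.** *If $Q$ has no zero, then for every word $v$ we have $Ev\succeq0$ and $(Ev)(F,F^2)>0$.*

**2.** *If $Q$ has a zero, then for every $d\ge0$ there are regular pairs $\gamma_1,\gamma_2$ and positive numbers $\pi_1,\pi_2,\beta$ such that*
$$L(w)=\pi_1w(\gamma_1)+\pi_2w(\gamma_2)$$
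*is less than $\beta$ on the words with positive coefficient in $Ex^d$, and greater than $\beta$ on those with negative coefficient.*

*Proof:* Ballot words end in $x$. Allowing repetitions, and doubling $h$ if necessary, write
$$h=\sum_{j=1}^{2J}\epsilon_j\,w_jx,\qquad J\ge2,$$
where $\epsilon_j=1$ for $j\le J$ and $\epsilon_j=-1$ for $j>J$. Put $m_j=9$ for $j\le J$ and $m_j=4$ for $j>J$.

Let $K=q+1$, and let $M>13J$ be an integer to be chosen below. We use the template
$$u\,x\,y^K\ \prod_{i=0}^{2J}\big(x\,e_i\,x\,y^K\big)\ \ x f_1\,x f_2\cdots x f_M\,x.\tag{6}$$
The slot $u$ has type $(p-1,q)$, and the slots $e_i$ and $f_k$ have type $(2,2)$. The index $k$ is read modulo $M$.

Define the following fillings of the slots $u,e_1,\dots,e_{2J}$.

* For $S_j$, with $1\le j\le2J$, put $u=w_j$. Start from the *base filling*, in which $e_i=t_+$ for $i\le J$ and $e_i=a$ for $i>J$. Then interchange $a$ and $t_+$ in the single slot $e_j$.
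* For $S_0$, let $u$ be the average of all words of its type, so that $\hat u=1$. Put $c$ in the other slots.
* For $S_*$, let $u$ be the weighted average in which each word has weight proportional to its number of subsequences $xxyy$ and $yyxx$. Then $\hat u=1+6\Delta^2$ by (4). Put $a$ in the other slots.

Choose a map $k\mapsto j(k)\in\{0,\dots,2J\}$ that takes each value $j\ge1$ exactly $m_j$ times. It takes the value $0$ exactly $M'=M-13J$ times. Put $\epsilon_0=1$ and $\eta_k=-\epsilon_{j(k)}$. Let $Z_k$ be the filling with $f_k=t_{\eta_k}$, $f_{k+1}=t_{-\eta_k}$, and $c$ in all other $f$-slots.

The form $E$ is the sum of the following terms.

| Kind | Coefficient | $u,e_1,\dots,e_{2J}$ | $e_0$ | $f_1,\dots,f_M$ |
|---|---|---|---|---|
| I, for $1\le j\le 2J$ | $\epsilon_jm_j$ | $S_j$ | $a$ | all $c$ |
| II, for $1\le k\le M$ | $\eta_k$ | $S_{j(k)}$ | $c$ | $Z_k$ |
| III | $M'$ | $S_*$ | $c$ | all $a$ |

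Each filling is a convex combination of words, and different terms have no word in common. The coefficients sum to zero. Kind I carries $h$, kind II ties the coefficients together, and kind III compensates for the power lost in doing so.

**1.** Write $E=E'+E''$. Here $E'$ consists of the terms of kind I with $e_0=a-c$, and $E''$ consists of all terms with $e_0=c$.

For $E'$, apply the block principle with the larger slots $ux$ and $xe_ix$. By (5), the $j$th term is at least $6\epsilon_j$ times the same product with $u=w_j$ and the base filling. The sum of these lower bounds is the value of $6h$ times nonnegative factors. So $E'v\succeq0$ by Lemma 1.

For $E''$, use the slots of (6) and omit the common factor $\hat c\ge0$ from $e_0$. Give each remaining slot its own probability pair. Let $D$ be the sum of $\Delta^2$ over these slots, and let $\Delta_k$ be the value of $\Delta$ in $f_k$. All constants in the $O$-terms below are computable from $p,q,J$ and *do not depend on $M$*.

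Let $\xi_k=(\hat t_+-\hat t_-)/2$, evaluated in $f_k$. By (3) and (4), $\xi_k=O(\Delta_k)$, and $\hat t_\pm=1\pm\xi_k+O(\Delta_k^2)$ in that slot. The product of the two $t$-factors of $Z_k$ is therefore
$$T_k=1+\eta_k(\xi_k-\xi_{k+1})+O(\Delta_k^2+\Delta_{k+1}^2).$$
Any product of factors $\hat c$ from distinct slots lies between $\max(0,1-12D)$ and $1$. Also, the value $\hat S_j$ of the filling $S_j$ is both $O(1)$ and $1+O(\sqrt D)$. We now estimate the terms.

* A term of kind II with $j(k)=0$ is at least
$$-T_k=-1+\xi_k-\xi_{k+1}+O(\Delta_k^2+\Delta_{k+1}^2).$$
* Combine each of the $13J$ terms of kind II with $j(k)=j\ge1$ with a fraction $1/m_j$ of the $j$th term of kind I. The result is
$$\eta_k\hat S_j\big(T_k-1+O(D)\big)=\xi_k-\xi_{k+1}+O(D).$$
* The term of kind III is $M'\prod(1+6\Delta^2)\ge M'(1+6D)$.

The differences $\xi_k-\xi_{k+1}$ sum to zero. Hence the total is at least $(6M'-C_0)D$, with $C_0$ computable and independent of $M$. Fix $M$ so that $6M'>C_0$. Then $E''v\succeq0$. If $G=F^2$, then $\Delta$ and $\hat c$ are positive on every interval of positive mass, so the inequality is strict.

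**2.** Consider the statistics $1$, $\tau(e_1),\dots,\tau(e_{2J})$ and $\tau(f_1),\dots,\tau(f_M)$. Each is constant on the words of each term, so we may regard it as a vector indexed by the terms.

We claim that *the vectors orthogonal to all these statistics are exactly the multiples of the coefficient vector of $E$*. That vector is orthogonal to them by construction. Conversely, take any orthogonal vector, and denote its entries of kind II by $\eta_k\nu_k$. Orthogonality to $\tau(f_k)$ says that $\nu_k=\nu_{k-1}$. After subtracting a multiple of the coefficient vector, we may therefore assume that all $\nu_k$ vanish.

Let $\Sigma$ be the sum of the entries of kind I. For $i>J$, orthogonality to $\tau(e_i)$ says that the $i$th of these entries is $0$. For $i\le J$, it says that the $i$th entry is $\Sigma$. Thus $\Sigma=J\Sigma$, so all entries of kind I vanish. Orthogonality to $1$ then makes the last entry vanish. This proves the claim.

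Next we detect $h$. Let $\Upsilon$ be a pair with $\mu_x=0$ and with $\mu_y$ uniform of mass $\lambda$. Evaluate a word of $Ex^d$ on
$$\gamma_0\,\Upsilon\,(\gamma_*\Upsilon)^{2J+1}\sigma,\tag{7}$$
where $\gamma_0$ is given by Lemma 1. Each copy of $\Upsilon$ can receive only consecutive letters $y$. The word has exactly $2J+2$ runs of $y$ of length $K$, and its other runs of $y$ are shorter. By (2), the value is a polynomial in $\lambda$ of degree at most $(2J+2)K$. The coefficient of that power is a fixed positive multiple of
$$\Phi=(ux)(\gamma_0)\prod_{i=0}^{2J}(xe_ix)(\gamma_*).$$

By the second example of Section 2, $\Phi$ is constant on each term, and it vanishes on kinds II and III because of $e_0$. Since (5) is an equality on $\gamma_*$, the inner product of $\Phi$ with the coefficient vector is a positive multiple of $h(\gamma_0)$. It is therefore negative.

Hence there is $\vartheta>0$ such that
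$$\ell=-\Phi-\vartheta\operatorname{sgn}(\text{coefficient})$$
is orthogonal to the coefficient vector. By the claim, $\ell$ is a linear combination of our statistics. So $\ell=\ell_0+\sum_{i=1}^N\ell_iz_i$ on the words of $Ex^d$, where $N$ is their length.

The densities of the uniform order statistics $U_{(1)},\dots,U_{(N)}$ are linearly independent polynomials. We can thus choose a polynomial $\varphi$ with $\mathbf E\,\varphi(U_{(i)})=\ell_i$ for all $i$. Let $\gamma_1$ have densities $1+\varepsilon\varphi$ and $1-\varepsilon\varphi$ on $[0,1]$. Then
$$N!\,w(\gamma_1)=\mathbf E\prod_i\big(1+\varepsilon z_i\varphi(U_{(i)})\big)=1+\varepsilon(\ell(w)-\ell_0)+O(\varepsilon^2).$$

To obtain $\gamma_2$, take $\lambda$ large in (7) and add a sufficiently small uniform measure to both components. This gives a regular pair and a number $\pi'>0$ with $|\pi'w(\gamma_2)-\Phi(w)|<\vartheta/2$ on the words of $Ex^d$. For small $\varepsilon>0$, the numbers $\pi_1=N!$, $\pi_2=\varepsilon\pi'$ and $\beta=1-\varepsilon\ell_0$ have the required property. $\Box$

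For regions closed under dominance, we need an inequality for MLR pairs that dominance does not explain.

**Lemma 4.** *There are disjoint nonempty sets $A,B$ of words of one type such that $|A|=|B|$, the set $A\cup B$ is an antichain, and $\sum_{w\in A}w\succeq_M\sum_{w\in B}w$.*

*Proof:* Let $u=xy^3x^3y$, $v=(yx)^4$ and $z=y^4x^4$. We first show that
$$u\succeq_Mz,\qquad 2^{21}(u-z)\succeq_M v-z.\tag{8}$$
For an MLR probability pair, put $D=\sup(F-G)$ and $r=\sup G(1-F)$. The ratios $G/F$ and $(1-G)/(1-F)$ are nondecreasing. Also, $F-G$ is a concave function of $H=(F+G)/2$, and $D$ is the total variation distance.

We have
$$(u-z)(F,G)=\iint_{s<s'}(y^3x^3)\big((F,G)|_{(s,s')}\big)\,\big[dF(s)\,dG(s')-dG(s)\,dF(s')\big].$$
The measure in brackets is nonnegative, which gives the first part of (8). If $r=0$, then $\mathbf P(v)=0$ and the second part follows. So assume $r>0$.

By the monotonicity of the two ratios, $r$ is attained at a point $t$ with $G(t)\le\frac12\le F(t)$. Then $\frac14\le H(t)\le\frac34$, so concavity gives $F(t)-G(t)\ge D/4$. Choose $t_1<t<t_2$ with $G(t_1)=G(t)/2$ and $1-F(t_2)=(1-F(t))/2$. The same monotonicity gives $F(t_1)\ge F(t)/2$ and $1-G(t_2)\ge(1-G(t))/2$.

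On the set $s<t_1$, $s'>t_2$, the integrand is at least $r^3/(2^6\cdot3!^2)$. The bracket gives this set mass at least $(F(t)-G(t))/4\ge D/16$. Multiplying by $4!^2$, we get
$$\mathbf P(u)-\mathbf P(z)\ge Dr^3/64.$$

In the other direction,
$$\mathbf P(Y_1<X_1)=\int(1-F)\,dG\le\int_0^1(r/s)^{3/4}ds=4r^{3/4}.$$
In the word $v$, each $Y$ can be matched with a larger $X$. Hence $\mathbf P(v)\le4!\,(4r^{3/4})^4\le2^{13}r^3$, which is at most $2^{14}Dr^3$ if $D\ge\frac12$. If $D<\frac12$, evaluation at a median of $H$ gives $r\ge\frac1{16}$. Comparison with $H_0$ in total variation then gives $\mathbf P(v)-\mathbf P(z)\le8D\le2^{15}Dr^3$. This proves (8).

Now take $M=2^{21}+1$ slots separated by letters $y$. Let $A_j$ have $z$ in slot $j$ and $u$ elsewhere. Let $B_j$ have $v$ in slot $j$ and $z$ elsewhere. Denote the values in slot $i$ by $u_i,v_i,z_i$. By (8),
$$\sum_jz_j\prod_{i\ne j}u_i\ \ge\ M\prod_iz_i+(M-1)\sum_j(u_j-z_j)\prod_{i\ne j}z_i\ \ge\ \sum_jv_j\prod_{i\ne j}z_i.$$
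The block principle gives the inequality for $A=\{A_j\}$ and $B=\{B_j\}$.

Two words $A_i,A_j$, or two words $B_i,B_j$, are incomparable, as slots $i$ and $j$ show. Finally, $B_j$ is higher than $A_i$ in the middle of slot $j$, and lower in the middle of any slot other than $i$ and $j$. $\Box$

**Theorem.** *Fix rational numbers $0<\alpha<1$ and $\varepsilon>0$. Consider refinements of the Smirnov test with equal sample sizes and level within $\varepsilon$ of $\alpha$, given as lists of words.*

**1.** *Fix any class of alternatives containing the stochastically ordered ones. No algorithm decides whether a given refinement is admissible against this class.*

**2.** *Suppose that we are given two refinements at the same height and of the same level, both closed under dominance. No algorithm decides whether the first is at least as powerful as the second against all MLR alternatives.*

**3.** *If closure under dominance is not required, part 2 holds for every class of alternatives containing the MLR ones.*

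*Proof:* **1.** Given $Q$, compute $E$. For large $d$, all words of $Ex^d$ are ballot words. Let $\rho$ be their height. Append the descent $v=y(yx)^ky^{\rho-1}$. The resulting words have peak $\rho$ and type $(n,n)$, where $n=\rho+k+O(1)$ as $d$ and $k$ vary. By (1), a search finds $d$ and $k$ for which every refinement at height $\rho$ has level within $\varepsilon$ of $\alpha$.

Let $\mathcal C$ be the finite, computable list of refinements at height $\rho$ that contain all words with negative coefficient in $Ex^dv$ and no word with positive coefficient. We show that $\mathcal C$ has an admissible member if and only if $Q$ has a zero. An algorithm for admissibility would then contradict Matiyasevich's theorem.

Suppose that $Q$ has no zero, and let $C\in\mathcal C$. Add a small positive multiple of the coefficients of $Ex^dv$ to the indicator $1_C$. The result takes values in $[0,1]$ and has the same level as $C$. By Lemma 3, its power is at least that of $C$ everywhere, and greater at $G=F^2$. Hence $C$ is inadmissible.

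Suppose that $Q$ has a zero. With the notation of Lemmas 2 and 3, put
$$\Lambda=|v|!\,(\pi_1\Lambda_{\gamma_1}+\pi_2\Lambda_{\gamma_2}).$$
For large $\lambda$, these lemmas show that $C=\{\Lambda>\beta\}$ belongs to $\mathcal C$. After a slight increase of $\beta$, we may assume that $\Lambda$ never equals $\beta$. Moreover, $\Lambda$ is a positive combination of the distributions of the word under two stochastically ordered alternatives.

Let $\phi$ be a rank test with at most the level of $C$ and at least its power at these two alternatives. Then
$$\sum_w\big(\phi(w)-1_C(w)\big)\big(\Lambda(w)-\beta\big)\ge0.$$
Every term is nonpositive, so $\phi=1_C$. Hence $C$ is admissible.

**2.** Insert $d$ letters $x$ into the words of $h$ in all possible ways, counted with multiplicity. The resulting form $h_d$ satisfies $h_d(\gamma)=h(\gamma)\mu_x(\mathbb R)^d/d!$, so it has the properties in Lemma 1. Its words have height $\rho=p-q+d$. Write
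$$h_d=\sum_{j=1}^{J_d}(w_j^+-w_j^-),$$
where $J_d$ is bounded by a polynomial in $d$. Choose $l=O(\log d)$ with $2^l>J_d$.

Take $A,B$ from Lemma 4. To a sequence $(W_1,\dots,W_{2l})\in\{A,B\}^{2l}$, attach the sum of all words $e_1ye_2y\cdots e_{2l}y$ with $e_i\in W_i$. Let $T$ be attached to $A^lB^l$. Among the other sequences, choose $J_d$ beginning with $A^l$ and $J_d$ ending with $B^l$. Call the attached forms $T_j^+$ and $T_j^-$, respectively. The block principle gives
$$T_j^+\succeq_MT\succeq_MT_j^-.$$
These forms have equally many words and no word in common, and all their words together form an antichain. The words have a common height $\chi$ and length $O(\log d)$.

Put $v=y(yx)^ky^{\rho+\chi-1}$ and
$$h'=\sum_j\big(w_j^+\,v\,T_j^+-w_j^-\,v\,T_j^-\big).$$
For large $d$, the words of $vT_j^\pm$ are descents. So all words of $h'$ have peak $\rho$ and type $(n,n)$, with $n=\rho+k+O(\log d)$. Choose $d$ and $k$ by (1), as before.

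The nonzero coefficients of $h'$ are $\pm1$. The sets $P$ and $N$ of words with coefficient $1$ and $-1$ are equally large, and $P\cup N$ is an antichain. Let $U$ consist of the words with peak above $\rho$ and the words strictly dominated by a member of $P\cup N$. Then $U\cup P$ and $U\cup N$ are refinements at height $\rho$ of the same level, and both are closed under dominance. Their powers differ by $n!^2\,h'(F,G)$.

If $Q$ has no zero, then $h'\succeq_M h_d\,v\,T\succeq_M0$. If $Q$ has a zero, Lemma 2 shows that $h'(\gamma_0^\lambda)$, suitably rescaled, tends to a positive multiple of $h_d(\gamma_0)<0$. For large $\lambda$, the pair $\gamma_0^\lambda$ is MLR. Thus $U\cup P$ is at least as powerful as $U\cup N$ against all MLR alternatives exactly when $Q$ has no zero.

**3.** Repeat part 2 with $A=\{xxyy,yyxx\}$, $B=\{xyxy,yxyx\}$ and $U=\{\text{peak}>\rho\}$. Since $a\succeq c$, every $\succeq_M$ may be replaced by $\succeq$. When $Q$ has a zero, the comparison still fails at an MLR alternative. $\Box$

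**Remark.** The proof of part 1 also shows that no algorithm decides whether a refinement is the most powerful rank test against some mixture of two alternatives. The sample sizes in our reductions are enormous, so the theorem excludes a general criterion but not the analysis of a particular test. We have not settled whether admissibility against MLR alternatives alone is decidable. Our regions are also more general than Narayana's dominance refinements, which are bounded by a single path.
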